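\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\title{Fair Information Spread without Observing the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information campaigns are often planned from a statistical model of a social network because the network itself cannot be measured. We determine how much this can cost. Consider the independent cascade model on any random network with independent edges, at any time horizon, with transmission probabilities bounded away from one. We prove that each bit of information about the realized network is worth at most a constant number of seeds. If a planner uses $I$ bits to place $M$ seeds, then $O((M+I)/\varepsilon)$ seeds drawn without looking at the network inform \emph{every individual} with at least $1-\varepsilon$ times the probability that the planner does. In particular, complete knowledge of a network on $n$ nodes is worth at most a factor $O(1+\log(n/M))$, in seeds or in spread. Stochastic block models attain this order, and the factor becomes polynomial in $n$ if transmission is certain. We also construct a single seed distribution that protects all groups at once, including groups defined by unobserved attributes. The main tool is an entropy inequality for decision trees that read a thinned copy of the network, with no dependence on their depth.
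\end{abstract}

\section{Introduction}

A public health message given to a few people can reach many more by word of mouth. Influence maximization (IM) asks who should receive it first. Since \citet{kempe2003}, the standard formulation has taken the network as given and has selected \emph{seeds} to maximize the expected reach of a random cascade.

Fair IM also asks who is reached. \citet{tsang2019} impose guarantees for prescribed groups, and \citet{rahmattalabi2021} maximize a welfare function of group coverages. \citet{fish2019} consider the individual least likely to be informed. \citet{becker2022} show that randomizing the seeds can greatly improve such guarantees. \citet{liu2023} use homophily to measure inequality when group labels are missing. All of these methods take the network as input.

\citet{mesner2023} propose to allocate seeds from the parameters of a block model, so that neither the edges nor the sensitive attributes need be known. They optimize a linear approximation to the spread, with an error bound that grows exponentially in the number of steps. Their proposal raises two questions that even an exact formula for the spread would not answer. How much better could a planner do who saw the edges? And how much could a planner who also saw the attributes do for a group that the model does not record?

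The closest earlier work on the first question is by \citet{akbarpour2025}. For inhomogeneous random networks, and more generally for networks with one giant component or none, they show that either a few extra random seeds match optimal seeding, or optimal seeding reaches a vanishing fraction of the population. In the second case the ratio between the two strategies is left open. For Erd\H{o}s--R\'enyi networks and a fixed number of steps, their working paper shows that $o(\log n)$ times as many random seeds suffice. \citet{erol2023} and \citet{sadler2025} study seeding from graphons and from coarse types, both in a large-network limit. \citet{wilder2018} and \citet{eckles2022} choose seeds after querying part of the network, the former in block models and the latter in general graphs with an additive error proportional to $n$. These results concern aggregate spread. We know of no multiplicative bound on the value of network data that holds for all models and horizons, even for aggregate spread.

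\subsection{Our Contribution}

We answer both questions for every model with independent edges. The network may be sparse or dense, the cascade may be subcritical, critical or supercritical, and the horizon may be finite or infinite. Let $\beta<1$ bound the transmission probabilities. Consider a policy that selects at most $M$ seeds, and let $I$ be the mutual information between its selection and the network. Define its \emph{effective budget} as
\begin{equation}\label{kappa}
\kappa=\bigl(\sqrt M+\sqrt{bI}\bigr)^2,\qquad\text{where}\quad b=\frac{216\,\beta}{(1-\beta)^2}.
\end{equation}
Even a policy that sees every edge and has unlimited computing power has $I\le M\log(en/M)$. Let $v_i$ be the probability that the policy informs node $i$. We compare it with \emph{lotteries}, which draw $N$ seeds independently from a fixed distribution on the nodes.

\begin{enumerate}
\item \emph{Seeds can replace network data for everyone at once} (Theorem~\ref{thm:dominate}). Some lottery informs each node $i$ with probability at least $\frac{N}{N+\kappa}v_i$.

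\item \emph{One lottery protects every group} (Theorem~\ref{thm:universal}). There is a lottery, determined by the model, whose access probabilities $\bar u_i$ satisfy
\[
\frac1{|T|}\sum_{i\in T}\frac{v_i}{\bar u_i}\le 1+\frac{n}{|T|}\cdot\frac{\kappa}{N}
\]
for every policy and every nonempty set of nodes $T$.

\item \emph{The order is optimal} (Theorem~\ref{thm:lower}). For $\beta$ bounded away from one, the largest factor by which observing the network can increase the expected spread of $M$ seeds is $\Theta(1+\beta\log(n/M))$.
\end{enumerate}
We also give guarantees for lotteries that solve concave programs, and for fitted or misspecified models.

The difficulty is that a cascade near criticality can amplify chance features of the network over arbitrarily many steps. When $\beta=1$, this makes network data worth a factor of order $n^{1/3}$. We must show that any fixed amount of transmission noise reduces the factor to a logarithm.

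Our proof starts from the Fourier argument of \citet{schramm2010} for algorithms that read each bit with small probability. Their argument treats one Fourier level at a time and controls second moments. We treat all levels together using Harnack's inequality, and obtain a bound that is linear in relative entropy. \citet{dewan2023} also combine exploration with relative entropy, to compare two product measures. Here one of the measures is the law of the network given the planner's choice, which can have arbitrary dependence. We further borrow backward searches from \citet{borgs2014}, the use of random marks to keep a search from reading any edge too often from \citet{hutchcroft2020}, and the measurement of selection bias by mutual information from \citet{russo2016}. The second guarantee is modeled on proportional fairness and the core for public goods \citep{fain2016}.

\section{Background and notation}

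The nodes are $1,\dots,n$. Logarithms are natural unless a base is shown, and $x_+=\max(x,0)$. We write $\KL(\nu\|\mu)$ for relative entropy, and $\kl(x,y)$ for the relative entropy of Bernoulli($x$) with respect to Bernoulli($y$).

\subsection{Network Models}

A \emph{model} $\mu$ is a law for the adjacency matrix $A$ under which the entries $A_e$, indexed by pairs of nodes, are independent Bernoulli($p_e$) variables. Let $\cE$ be the set of pairs with $p_e>0$. Examples are the stochastic block model (SBM) and its degree-corrected version, with labels and degree parameters held fixed. We describe undirected networks. The same proofs apply to directed networks when $\cE$ consists of ordered pairs.

We write $\P_\nu$ for probabilities when $A$ has some other law $\nu$ and all other sources of randomness are unchanged. Unless stated otherwise, $A$ has law $\mu$.

\subsection{Information Transmission Models}

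In the independent cascade model the seeds are informed at time $0$. A newly informed node $j$ gets one chance to inform each uninformed neighbor $i$ at the next step, and succeeds with probability $\beta_{ij}$. We assume $\beta_{ij}\le\beta$ for some $\beta\in(0,1)$, and fix a horizon $t\in\{0,1,\dots,\infty\}$.

Take independent coins $B_e\sim\text{Bernoulli}(\beta)$ and $B'_{ij}\sim\text{Bernoulli}(\beta_{ij}/\beta)$, independent of $A$, and set
\[
\omega_e=A_eB_e .
\]
Call the arc $j\to i$ \emph{live} if $\omega_{\{i,j\}}B'_{ij}=1$. A cascade tries each pair in at most one direction, so using these coins for its attempts gives it the correct law. Let $R_i$ be the set of nodes having a live path of length at most $t$ to $i$, including $i$ itself. Then a seed set $S$ informs $i$ by time $t$ exactly when $S\cap R_i\ne\emptyset$.

\subsection{Access as a measure of fairness}

Let $1\le M\le n$. A \emph{policy} with budget $M$ is a random set $S$ of at most $M$ nodes such that $(A,S)$ is independent of the transmission coins. It may depend on $A$ in any way. The \emph{access} of node $i$ is
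\[
v_i=\P(S\cap R_i\neq\emptyset).
\]
The expected spread is $\sum_iv_i$, and the expected coverage of a group is the average access of its members. A guarantee for every $v_i$ therefore holds for every group. The mutual information $I=I(S;A)$ satisfies
\[
I\le\log\sum_{j\le M}\binom nj\le M\log(en/M).
\]
If the policy learns about $A$ only through $q$ adaptive questions with $a$ possible answers each, then also $I\le q\log a$.

Let $\Delta_N=\{h\in[0,\infty)^n:\sum_yh_y=N\}$, and write $h(R)=\sum_{y\in R}h_y$. For a positive integer $N$, the \emph{lottery} $h\in\Delta_N$ draws $N$ seeds independently from the distribution $h/N$, independently of everything else. Its access probabilities satisfy
\begin{equation}\label{access}
\bar u_i(h):=1-\E\Bigl(1-\frac{h(R_i)}N\Bigr)^N\ \ge\ u_i(h):=1-\E e^{-h(R_i)} .
\end{equation}
The function $u_i$ is smooth, concave and nondecreasing on $[0,\infty)^n$, and $u_i(0)=0$. It is the access of $i$ under the random seed set $G$ that contains each node $y$ independently with probability $1-e^{-h_y}$. We work with $G$, taken independent of all other variables, and pass to lotteries by \eqref{access}. When $A$ has law $\nu$, we write $u_i^\nu$ and $\bar u_i^\nu$.

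\section{Fair Seeding from the Model}

We express the access of each node as the outcome of a search, and choose $h$ so that no edge is read by too many searches. We then show that such searches can detect little of what a policy knows about the network.

\subsection{Spread as a backward search}

The \emph{search from $i$} is a breadth-first search along reversed live arcs that stops at the first node of $G$. Its queue initially holds $i$, at depth $0$. When a node $y$ leaves the queue, the search checks whether $y\in G$. If so, it \emph{stops at} $y$. If not, it \emph{passes} $y$. On passing a node $y$ of depth less than $t$, it reads $\omega_{\{x,y\}}$ for each undiscovered $x$, and adds $x$ to the queue if $x\to y$ is live.

No bit $\omega_e$ is read twice. The search stops at some node exactly when $G\cap R_i\ne\emptyset$, and otherwise the set of nodes it passes is $R_i$. Given weights $w\in[0,\infty)^n$, define the \emph{load} of node $y$ and the maximum load by
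\[
\psi_y=\sum_iw_i\,\P_\mu(\text{the search from $i$ passes }y),\qquad \gamma(h,w)=\max_y\psi_y .
\]
Let $J_i$ be the set of pairs read by the search from $i$. A pair is read only when one of its ends is passed, so
\begin{equation}\label{reveal}
\sum_iw_i\,\P_\mu(e\in J_i)\le2\gamma(h,w)\qquad\text{for all }e\in\cE .
\end{equation}
Proposition~\ref{prop:balance} shows that the loads can always be made small, even if the weights depend on $h$.

\begin{prop}\label{prop:balance}
Let $N>0$ be real and let $w:\Delta_N\to[0,\infty)^n$ be continuous. There is $h\in\Delta_N$ with
\[
\gamma(h,w(h))\le\frac1N\sum_iw_i(h)\,u_i(h).
\]
\end{prop}

\begin{proof}
Let $\psi(h)$ be the vector of loads for the weights $w(h)$. It is continuous in $h$. By Brouwer's theorem, the map sending $h$ to the Euclidean projection of $h+\psi(h)$ onto $\Delta_N$ has a fixed point $h$. At this point $\langle\psi(h),h'-h\rangle\le0$ for all $h'\in\Delta_N$, and hence $N\max_y\psi_y\le\sum_yh_y\psi_y$.

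Whether $y$ ever leaves the queue is independent of whether $y\in G$. A search is therefore $e^{h_y}-1$ times as likely to stop at $y$ as to pass it. Consequently
\[
\sum_yh_y\psi_y\le\sum_y(e^{h_y}-1)\psi_y=\sum_iw_i(h)\,\P(G\cap R_i\neq\emptyset)=\sum_iw_i(h)\,u_i(h).\qedhere
\]
\end{proof}

\subsection{Changing the law of the network}

This subsection concerns general decision trees. A decision tree reads bits of $\omega$ one at a time, choosing the next bit, or choosing to stop, from the values seen so far. Its \emph{transcript} lists the bits read and their values.

We use the Fourier expansion for independent nonconstant bits $X=(X_e)_{e\in\cE}$. Let $\xi_e$ be $X_e$ standardized to mean $0$ and variance $1$, and let $\xi_U=\prod_{e\in U}\xi_e$ for $U\subseteq\cE$. These functions form an orthonormal basis. For $f=\sum_U\hat f(U)\xi_U$, define
\[
\Inf_e(f)=\sum_{U\ni e}\hat f(U)^2=\E\Var(f\mid X_{-e}),
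\]
where $X_{-e}$ denotes all coordinates other than $e$.

\begin{prop}\label{prop:harnack}
Under $\P$, let $(X_e,\omega_e)$, $e\in\cE$, be independent pairs of nonconstant bits with correlations $\rho_e$, where $|\rho_e|\le\rho$ and $0<\rho<1$. Let $f\ge0$ satisfy $\E f(X)^2=1$, and let $\mathbb Q$ have density $f(X)^2$ with respect to $\P$. If a deterministic decision tree on $\omega$ reads the set $J$, then
\[
\sum_\tau\Bigl(\sqrt{\mathbb Q(\tau)}-\sqrt{\P(\tau)}\Bigr)^2\le2\,\frac{1+\rho}{1-\rho}\sum_e\P(e\in J)\Inf_e(f),
\]
where $\tau$ ranges over its transcripts.
\end{prop}

\begin{proof}
All expectations are under $\P$. Obtain $\tilde X$ from $X$ by replacing the coordinates in $J$ with fresh independent copies. The event that the transcript is $\tau$ depends only on the coordinates read in $\tau$. Thus $\tilde X$ has the law of $X$ and is independent of the transcript. By Cauchy--Schwarz, $\E[f(X)f(\tilde X)1_\tau]\le\sqrt{\mathbb Q(\tau)\P(\tau)}$. Summing over $\tau$ gives
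\begin{equation}\label{affinity}
\sum_\tau\Bigl(\sqrt{\mathbb Q(\tau)}-\sqrt{\P(\tau)}\Bigr)^2\le2\bigl(1-\E[f(X)f(\tilde X)]\bigr).
\end{equation}

We next expand this expectation. Let $\eta_U$ be the Fourier basis for $\omega$, let $a_U(\omega)=1\{J\cap U=\emptyset\}$, and let $\hat a_U(Z)=\E[\eta_Za_U]$. The function $a_U$ does not depend on the coordinates in $U$, because they play no part in the run until the tree first asks for one of them. Also $\E[\xi_U(\tilde X)\mid X,\omega]=\xi_U(X)a_U(\omega)$. Therefore
\begin{equation}\label{triangular}
\E[\xi_W(X)\xi_U(\tilde X)]=\E[\xi_W\xi_Ua_U]=
\begin{cases}
\hat a_U(W\setminus U)\prod_{e\in W\setminus U}\rho_e,&U\subseteq W,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, each $e\in U\setminus W$ contributes an independent factor $\xi_e$ of mean $0$, each $e\in U\cap W$ contributes an independent factor $\xi_e^2$ of mean $1$, and for $e\in W\setminus U$ we use $\E[\xi_e\mid\omega_e]=\rho_e\eta_e$.

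For $z\in\mathbb C^{\cE}$ write $z^U=\prod_{e\in U}z_e$, and define the polynomial
\[
F(z)=\sum_{U\subseteq W\subseteq\cE}\hat f(W)\,\hat f(U)\,\hat a_U(W\setminus U)\,z^{W\setminus U}.
\]
By \eqref{triangular}, $\E[f(X)f(\tilde X)]=F((\rho_e)_e)$. Since $\sum_U\hat f(U)^2=1$, a union bound gives
\begin{equation}\label{origin}
1-F(0)=\sum_U\hat f(U)^2\,\P(J\cap U\ne\emptyset)\le\sum_e\P(e\in J)\Inf_e(f).
\end{equation}

Now suppose that $|z_e|=1$ for all $e$. Put $f_z=\sum_U\hat f(U)z^U\eta_U$, so that $\E|f_z(\omega)|^2=1$. Obtain $\tilde\omega$ from $\omega$ by resampling the coordinates in $J$. As before, $\tilde\omega$ has the law of $\omega$. The calculation \eqref{triangular} applies with $\omega$ in place of $X$ and all correlations equal to $1$. Since $z^W\overline{z^U}=z^{W\setminus U}$ for $U\subseteq W$, it gives
\[
F(z)=\E\bigl[f_z(\omega)\,\overline{f_z(\tilde\omega)}\bigr].
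\]
Hence $|F(z)|\le1$. By the maximum principle in each variable, $|F(z)|\le1$ whenever all $|z_e|\le1$.

It follows that $\phi(\zeta)=1-\operatorname{Re}F((\zeta\rho_e/\rho)_e)$ is nonnegative and harmonic on the unit disc. Harnack's inequality states that any such function has $\phi(\rho)\le\frac{1+\rho}{1-\rho}\phi(0)$. Combining this with \eqref{affinity} and \eqref{origin} completes the proof.
\end{proof}

Relative entropy does not by itself bound $\sum_e\Inf_e(f)$. It does so on average once some edges have been deleted at random. The next proposition adapts to this setting a standard comparison between entropy decay and Dirichlet forms \citep{diaconis1996}.

For $\alpha\in(0,1)$, let $X^\alpha$ be obtained from $A$ by keeping each edge independently with probability $\alpha$. Let $\mu_\alpha$ and $\nu_\alpha$ be its laws when $A$ has law $\mu$ and $\nu$, respectively.

\begin{prop}\label{prop:thinning}
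Let $\nu$ have the same support as $\mu$. Put $g_\alpha=d\nu_\alpha/d\mu_\alpha$ and $D(\alpha)=\KL(\nu_\alpha\|\mu_\alpha)$. Then, with influences computed under $\mu_\alpha$,
\[
\sum_e\Inf_e(\sqrt{g_\alpha})\le\alpha D'(\alpha)\qquad\text{and}\qquad D(\alpha)\le\alpha\KL(\nu\|\mu).
\]
\end{prop}

\begin{proof}
Write $X$ for the thinned network, and temporarily give each pair its own retention probability $\alpha_e$. Fix $e$ and let $q=\P_\nu(A_e=1\mid X_{-e})$. By the chain rule, $D$ is the relative entropy between the two laws of $X_{-e}$, plus $\E_\nu\kl(\alpha_eq,\alpha_ep_e)$. Neither these laws nor $q$ depends on $\alpha_e$. Set
\[
r=\alpha_ep_e,\qquad y_1=\frac q{p_e},\qquad y_0=\frac{1-\alpha_eq}{1-r}.
\]
Differentiating gives
\[
\alpha_e\frac{\partial D}{\partial\alpha_e}=r\,\E_\nu\Bigl[y_1\log\frac{y_1}{y_0}-y_1+y_0\Bigr]\ge r\,\E_\nu\bigl(\sqrt{y_1}-\sqrt{y_0}\bigr)^2,
\]
where we used $\log x\ge1-1/x$ at $x=\sqrt{y_1/y_0}$. The density $g_\alpha$ is the likelihood ratio of $X_{-e}$ multiplied by $y_{X_e}$. Thus
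\[
\Inf_e(\sqrt{g_\alpha})=r(1-r)\,\E_\nu\bigl(\sqrt{y_1}-\sqrt{y_0}\bigr)^2.
\]
Summing over $e$, with all $\alpha_e=\alpha$, proves the first inequality.

For the second, order the pairs and let $q_e=\P_\nu(A_e=1\mid A_{<e})$. Then $\P_\nu(X_e=1\mid X_{<e})=\alpha\E_\nu[q_e\mid X_{<e}]$. The function $\kl$ is jointly convex and $\kl(0,0)=0$, so the chain rule gives
\[
D(\alpha)=\sum_e\E_\nu\kl\bigl(\alpha\E_\nu[q_e\mid X_{<e}],\,\alpha p_e\bigr)\le\alpha\sum_e\E_\nu\kl(q_e,p_e)=\alpha\KL(\nu\|\mu).\qedhere
\]
\end{proof}

We now divide the transmission noise into two stages, using one for Proposition~\ref{prop:thinning} and the other for Proposition~\ref{prop:harnack}. The result does not involve the number of trees, their depth, or the probabilities $p_e$.

\begin{prop}\label{prop:key}
Consider finitely many decision trees on $\omega=(A_eB_e)_e$, which may use auxiliary randomness independent of $(A,B)$. Suppose that tree $i$ reads the set $J_i$, and that the event $F_i$ is determined by its transcript and the auxiliary randomness. If $w_i\ge0$ and $\sum_iw_i\P_\mu(e\in J_i)\le\Gamma$ for all $e$, then for every $\nu$ with $\KL(\nu\|\mu)<\infty$,
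\[
H:=\sum_iw_i\Bigl(\sqrt{\P_\nu(F_i)}-\sqrt{\P_\mu(F_i)}\Bigr)^2\le\frac b2\,\Gamma\KL(\nu\|\mu).
\]
\end{prop}

\begin{proof}
By mixing $\nu$ with $\mu$ and taking a limit, we may assume that they have the same support. Fix $\alpha\in(\beta,1)$. Under either law, $\omega$ can be generated by keeping each edge of $X^\alpha$ with probability $\beta/\alpha$. The likelihood ratio of $(X^\alpha,\omega)$ is therefore $g_\alpha(X^\alpha)$. Under $\mu$ the pairs $(X^\alpha_e,\omega_e)$ are independent, with squared correlations
\[
\frac\beta\alpha\cdot\frac{1-\alpha p_e}{1-\beta p_e}\le\frac\beta\alpha=:\rho^2 .
\]

Apply Proposition~\ref{prop:harnack} with $f=\sqrt{g_\alpha}$ to tree $i$, conditionally on the auxiliary randomness, and average over that randomness. By the triangle inequality in $L^2$, the averaged left side is at least $(\sqrt{\P_\nu(F_i)}-\sqrt{\P_\mu(F_i)})^2$. Multiply by $w_i$ and sum. Proposition~\ref{prop:thinning} and the bound $\frac{1+\rho}{1-\rho}\le\frac4{1-\rho^2}$ give
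\[
H\le2\Gamma\,\frac{1+\rho}{1-\rho}\sum_e\Inf_e(\sqrt{g_\alpha})\le\frac{8\Gamma\alpha^2}{\alpha-\beta}\,D'(\alpha).
\]
Let $a=3\beta/(1+2\beta)$, which lies in $(\beta,1)$. For $\beta<\alpha\le a$ we have $(\alpha-\beta)H\le8\Gamma a^2D'(\alpha)$. Integrating over this interval, and using $D(\beta)\ge0$ and $D(a)\le a\KL(\nu\|\mu)$, yields
\[
H\le\frac{16a^3}{(a-\beta)^2}\,\Gamma\KL(\nu\|\mu)=\frac{108\,\beta}{(1+2\beta)(1-\beta)^2}\,\Gamma\KL(\nu\|\mu).\qedhere
\]
\end{proof}

\subsection{Comparing lotteries with policies}

The total access that a policy can add to $G$ is at most its effective budget times the maximum load. For later use, we allow the true law of the network to differ from the model.

\begin{prop}\label{prop:compare}
Let $h,w\in[0,\infty)^n$ and $\gamma=\gamma(h,w)$. Suppose that $A$ has law $\nu$, where $D=\KL(\nu\|\mu)<\infty$. Then every policy satisfies
\[
\sum_iw_i\bigl(v_i-u_i^\nu(h)\bigr)_+\le\gamma\Bigl(\sqrt M+\sqrt{b(I+D)}\Bigr)^2,
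\]
with $v_i$ and $I$ computed under $\nu$. For $\nu=\mu$, the right side is $\gamma\kappa$.
\end{prop}

\begin{proof}
For a fixed set $s$ of at most $M$ nodes, let
\[
F_i(s)=\{R_i\cap G=\emptyset,\ R_i\cap s\ne\emptyset\}.
\]
The search from $i$ is a decision tree on $\omega$ with auxiliary randomness $(G,B')$, and it determines $F_i(s)$. On this event it passes a node of $s$. Hence
\[
\sum_iw_i\P_\mu(F_i(s))\le\sum_{y\in s}\psi_y\le\gamma M .
\]
Let $\nu_s$ be the law of $A$ given $S=s$. Proposition~\ref{prop:key} applies with $\Gamma=2\gamma$, by \eqref{reveal}. Together with the triangle inequality, it gives
\begin{equation}\label{fixeds}
\sum_iw_i\P_{\nu_s}(F_i(s))\le\gamma\Bigl(\sqrt M+\sqrt{b\KL(\nu_s\|\mu)}\Bigr)^2 .
\end{equation}
Conditioning on $S=s$ does not affect $G$ or the transmission coins, so
\[
\bigl(v_i-u_i^\nu(h)\bigr)_+\le\P_\nu(F_i(S))=\sum_s\P_\nu(S=s)\,\P_{\nu_s}(F_i(s)).
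\]
Finally, average \eqref{fixeds} over $s$. Its right side is concave in $\KL(\nu_s\|\mu)$, whose average is $I+D$.
\end{proof}

The two main theorems follow from two choices of weights.

\begin{thm}\label{thm:dominate}
For every model, horizon, policy and positive integer $N$, there is a lottery $h\in\Delta_N$ with
\[
\bar u_i(h)\ge u_i(h)\ge\frac N{N+\kappa}\,v_i\qquad\text{for all }i .
\]
In particular, for $\varepsilon\in(0,1)$ and $N\ge2M(1+b\log(en/M))/\varepsilon$, every policy is matched at every node to within a factor $1-\varepsilon$.
\end{thm}

\begin{proof}
Define
\[
\Lambda(h,w)=\sum_iw_i\bigl[(1+\kappa/N)u_i(h)-v_i\bigr],\qquad h\in\Delta_N,\ w\in\Delta_1 .
\]
For fixed $w$, take $h$ from Proposition~\ref{prop:balance}. Proposition~\ref{prop:compare} gives
\[
\sum_iw_i\bigl(v_i-u_i(h)\bigr)\le\kappa\,\gamma(h,w)\le\frac\kappa N\sum_iw_iu_i(h),
\]
that is, $\Lambda(h,w)\ge0$. The function $\Lambda$ is continuous, concave in $h$ and linear in $w$, and both domains are compact and convex. By the minimax theorem, $\max_h\min_w\Lambda=\min_w\max_h\Lambda\ge0$. A maximizing $h$ has the required property. The last assertion follows from $\kappa\le2M+2bI$.
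\end{proof}

The lottery in Theorem~\ref{thm:dominate} depends on the policy, since different policies favor different people. The next lottery is chosen once.

\begin{thm}\label{thm:universal}
For every model, horizon and positive integer $N$, there is a lottery $h\in\Delta_N$ such that every policy, of any budget, satisfies
\[
\frac1n\sum_i\Bigl(\frac{v_i}{\bar u_i(h)}-1\Bigr)_+\le\frac\kappa N .
\]
Consequently, the average of $v_i/\bar u_i(h)$ over any nonempty set $T$ is at most $1+n\kappa/(|T|N)$.
\end{thm}

\begin{proof}
Let $\delta=Ne^{-N}/(2n)$ and $w_i(h)=1/\max(u_i(h),\delta)$. Proposition~\ref{prop:balance} gives $h\in\Delta_N$ with $\gamma(h,w(h))\le n/N$. The search from $i$ passes $i$ with probability $e^{-h_i}\ge e^{-N}$, so $w_i(h)\le ne^N/N<1/\delta$. Hence $w_i(h)=1/u_i(h)$ for every $i$. Proposition~\ref{prop:compare} now reads
\[
\sum_i\Bigl(\frac{v_i}{u_i(h)}-1\Bigr)_+\le\frac{n\kappa}N,
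\]
and replacing $u_i(h)$ by $\bar u_i(h)$ can only decrease the left side.
\end{proof}

A group $T$ has a proportional share of $N|T|/n$ seeds. If this share is at least $\kappa/\varepsilon$, then a policy with effective budget $\kappa$ can raise its members' access by an average factor of at most $1+\varepsilon$. This holds even if the policy knows $T$ and serves no one else. The factor $n/|T|$ cannot be improved. In the empty network, let $T$ be the $M$ nodes with least access under the lottery, and let $S=T$. Then $\kappa=M$, and the average ratio is at least $n/N$.

\subsection{The optimization problem}

Proposition~\ref{prop:balance} uses a fixed point, but a planner need not compute one. Both problems below maximize a concave function over a simplex.

\begin{prop}\label{prop:program}
Let $N$ be a positive integer and write $u=(u_1,\dots,u_n)$.
\begin{enumerate}
\item[(a)] Let $\Phi$ be continuous, concave, nondecreasing and homogeneous of degree one on $[0,\infty)^n$. If $h^*$ maximizes $\Phi(u(h))$ over $\Delta_N$, then every policy satisfies $\Phi(\bar u(h^*))\ge\frac N{N+\kappa}\Phi(v)$.
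\item[(b)] If $h^*$ maximizes $\sum_i\log u_i(h)$ over $\Delta_N$, then every policy with $\kappa\le N$ satisfies
\[
\frac1n\sum_i\Bigl(\frac{v_i}{\bar u_i(h^*)}-1\Bigr)_+\le2\sqrt{\frac\kappa N}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
For (a), compare $h^*$ with the lottery of Theorem~\ref{thm:dominate}.

For (b), the objective is finite at the uniform $h$, so every $u_i(h^*)$ is positive. Let $w_i=1/u_i(h^*)$ and $\sigma(h)=\sum_iw_iu_i(h)$. The function $\sigma$ is concave and has the same gradient at $h^*$ as the objective. Hence $\sigma\le\sigma(h^*)=n$ on $\Delta_N$.

Put $N'=\sqrt{\kappa N}\le N$, and take $h'\in\Delta_{N'}$ from Proposition~\ref{prop:balance} with the constant weights $w$. Monotonicity gives $\sigma(h')\le n$, so $\gamma(h',w)\le n/N'$. Concavity and $\sigma(0)=0$ give $\sigma(h^*+h')\le(1+N'/N)n$. By monotonicity again,
\[
\bigl(v_i-u_i(h^*)\bigr)_+\le\bigl[u_i(h^*+h')-u_i(h^*)\bigr]+\bigl(v_i-u_i(h')\bigr)_+ .
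\]
Multiply by $w_i$, sum, and apply Proposition~\ref{prop:compare}. The total is at most $nN'/N+n\kappa/N'=2n\sqrt{\kappa/N}$. Now use \eqref{access}.
\end{proof}

Part (a) covers total spread, the coverage of the worst-off community, and every power mean of community coverages with exponent at most one. Suppose that the model is an SBM with $K$ communities, that $\beta_{ij}$ depends only on the communities of $i$ and $j$, and that $\Phi$ depends only on community coverages. By symmetry and concavity, averaging $h^*$ over permutations within communities preserves optimality. The lottery is then described by $K$ numbers, the expected seed counts of the communities. Thus allocating seeds at the level of communities, as \citet{mesner2023} propose, can compete with every policy at every horizon.

\section{Results on Block Models}

We first show that block models already attain the order of our upper bound. The construction contains many copies of a subcritical structure, a few of which are supercritical by chance.

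\begin{thm}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $L=\log(n/M)$, and suppose that $\beta L\ge c_0$ and $t\ge3\log_2(\beta L)$. Then there are an SBM on $n$ nodes, with all $\beta_{ij}=\beta$, and a policy with budget $M$ whose expected spread is at least
\[
\frac{\beta LM}{2000N}
\]
times that of any $N$ seeds chosen independently of the network, for every $N$.
\end{thm}

\begin{proof}
We take $c_0\ge200$ large enough for the estimates below. Note that $L\ge c_0$ and $\beta\ge1/L$. Let $d=\lfloor\log_2(\beta L/100)\rfloor$ and $r=\lceil L^3\rceil$. A \emph{cluster} consists of $2^{d+1}-1$ communities of size $r$, arranged as a complete binary tree of depth $d$. The edge probability is $1$ within a community, $1/(6\beta r^2)$ between communities adjacent in the tree, and $0$ otherwise. A cluster has at most $L^4$ nodes. Take $\lfloor n/L^4\rfloor$ disjoint clusters, and leave the other nodes isolated.

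Adjacent communities are joined by a live edge with probability at most $1/6$, independently for different links of the tree. At most $3^k$ communities lie at distance $k$ from a given one. A fixed seed therefore informs at most $r\sum_{k\ge0}2^{-k}=2r$ nodes in expectation, and $N$ seeds chosen independently of $A$ inform at most $2rN$.

Give the links of the tree heights $j=1,\dots,d$, counted from the leaves, so that $2^{d-j+1}$ links have height $j$. Call a cluster \emph{good} if, for every $j$, each link of height $j$ carries at least $m_j=\lceil j/\beta\rceil$ edges of $A$. We have $m_j\le2j/\beta\le r^2$. Divide the $r^2$ pairs of such a link into $m_j$ sets of at least $r^2/(2m_j)$ pairs each. Each set contains an edge with probability at least $1-e^{-1/(24j)}\ge1/(48j)$. Since $\sum_{j\ge1}j2^{-j}\log(48j)\le2\log48+4<12$, a cluster is good with probability at least
\[
\exp\Bigl(-\frac{4\cdot2^d}\beta\sum_{j\ge1}j2^{-j}\log(48j)\Bigr)\ge\exp\Bigl(-\frac{50\cdot2^d}{\beta}\Bigr)\ge e^{-L/2}.
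\]
The number of good clusters is binomial with mean at least $\lfloor Me^L/L^4\rfloor e^{-L/2}\ge8M$. By Chebyshev's inequality, it is at least $M$ with probability at least $1/2$. On that event, the policy seeds one node in the root community of each of $M$ good clusters.

Condition on $A$, and fix a leaf community in one of these clusters. The path from the root to this leaf has one link of each height. The probability that some link on it has no live edge is at most
\[
\sum_j(1-\beta)^{m_j}\le\sum_{j\ge1}e^{-j}<0.59 .
\]
The probability that some community on the path has live diameter greater than $2$ is at most
\[
(d+1)r^2(1-\beta^2)^{r-2}\le(d+1)r^2e^{-(r-2)/L^2}\le0.01 .
\]
With probability at least $0.4$, the whole leaf community is therefore informed by time $3d+2\le t$. There are $2^d\ge\beta L/200$ leaves, so the expected spread of the policy is at least $0.2M2^dr\ge\beta LMr/1000$. Dividing by $2rN$ finishes the proof.
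\end{proof}

Take $N=M$ in Theorems~\ref{thm:dominate} and~\ref{thm:lower}, and consider the ratio between the best expected spread with and without observing the network. This ratio is always at least $1$. Its maximum over models and horizons is therefore
\[
\Theta\bigl(1+\beta\log(n/M)\bigr),
\]
uniformly in $n$, $M$ and $\beta\le\beta_0$, for any fixed $\beta_0<1$. Since $I\le M(1+L)$, Theorem~\ref{thm:lower} also shows that the linear dependence of $\kappa$ on $\beta I$ is necessary.

The assumption $\beta<1$ cannot be dropped. Take one community, $p_e=1/n$, certain transmission and $t=\infty$. The largest component has size of order $n^{2/3}$, whereas the component of a fixed node has expected size $O(n^{1/3})$ \citep{nachmias2010}. For one seed, observing the network is then worth a factor of order at least $n^{1/3}$.

Next we consider a model that has been fitted, or is simply wrong. Model error is paid for at the same rate as network information, up to a constant. The true network may have dependent edges.

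\begin{prop}\label{prop:fitted}
Fix weights $w\in[0,\infty)^n$ and a positive integer $N$, and let $h\in\Delta_N$ be given by Proposition~\ref{prop:balance} for the model $\mu$. Suppose that the true law $\nu$ has $D=\KL(\nu\|\mu)\le N/(4b)$. Then, under $\nu$, every policy satisfies
\[
\sum_iw_i\bar u_i^\nu(h)\ge\frac N{N+4\kappa'}\sum_iw_iv_i,\qquad\text{where}\quad\kappa'=\Bigl(\sqrt M+\sqrt{b(I+D)}\Bigr)^2 .
\]
\end{prop}

\begin{proof}
Let $\sigma=\sum_iw_iu_i(h)$ and $\sigma^\nu=\sum_iw_iu_i^\nu(h)$, so that $\gamma(h,w)\le\sigma/N$. Apply Proposition~\ref{prop:key} to the events $\{G\cap R_i\ne\emptyset\}$. With \eqref{reveal} and the triangle inequality, it gives
\[
\sqrt{\sigma^\nu}\ge\sqrt\sigma-\sqrt{bD\sigma/N}\ge\tfrac12\sqrt\sigma .
\]
Hence $\gamma(h,w)\le4\sigma^\nu/N$, and Proposition~\ref{prop:compare} gives $\sum_iw_iv_i\le(1+4\kappa'/N)\sigma^\nu$. Finally, \eqref{access} also holds under $\nu$.
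\end{proof}

For example, suppose that the truth is an SBM with $K$ communities and known labels, and that $\mu$ is fitted to one independent draw of the network. If a block of $m$ pairs with true probability $p$ contains $x$ edges, use $\hat p=(x+1)/(m+2)$. We have
\[
\kl(p,\hat p)\le\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}-1\qquad\text{and}\qquad\E\frac p{x+1}\le\frac1{m+1}.
\]
The second bound and its counterpart for $m-x$ give $\E\kl(p,\hat p)\le1/(m+1)$. Summing over pairs yields $\E D\le K(K+1)/2$. On average, each fitted parameter therefore adds $O(b)$ seeds to the budget required, whatever the size of the network and the horizon.

\section{Discussion}

A planner who knows only the model can make up for the missing edges with a logarithmic factor more seeds, and can do so for all individuals at once. When the seeds are a fixed fraction of the population, the factor is a constant. A planner who also lacks the sensitive attributes can still give every group a guarantee in proportion to its size. None of these bounds deteriorates with the horizon.

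The results have limits. Access is averaged over the network, the seeds and the cascade, so a node that happens to be isolated in one realization is not protected in that realization. Persistent features such as community labels and expected degrees belong to the model, and learning them can be very valuable. The entropy objective of \citet{mesner2023} is not monotone in coverage and is not covered by Proposition~\ref{prop:program}(a). Theorem~\ref{thm:dominate} does nearly match each community's coverage under an entropy-optimal policy, but it may give some communities more.

Finally, we have not optimized the constant in \eqref{kappa}, and it is too large for setting budgets in practice. We also do not know whether the factor $(1-\beta)^{-2}$ is the right one as transmission becomes certain.

\begin{thebibliography}{99}

\bibitem[Akbarpour et~al.(2025)]{akbarpour2025}
Akbarpour, M., Malladi, S., and Saberi, A. (2025). Just a few seeds more: The value of network data for diffusion. \emph{American Economic Review}. Working paper first circulated in 2017.

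\bibitem[Becker et~al.(2022)]{becker2022}
Becker, R., D'Angelo, G., Ghobadi, S., and Gilbert, H. (2022). Fairness in influence maximization through randomization. \emph{Journal of Artificial Intelligence Research}, 73. arXiv:2010.03438.

\bibitem[Borgs et~al.(2014)]{borgs2014}
Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. (2014). Maximizing social influence in nearly optimal time. In \emph{SODA}.

\bibitem[Dewan and Muirhead(2023)]{dewan2023}
Dewan, V. and Muirhead, S. (2023). Upper bounds on the one-arm exponent for dependent percolation models. \emph{Probability Theory and Related Fields}, 185.

\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis1996}
Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6.

\bibitem[Eckles et~al.(2022)]{eckles2022}
Eckles, D., Esfandiari, H., Mossel, E., and Rahimian, M.~A. (2022). Seeding with costly network information. \emph{Operations Research}, 70. arXiv:1905.04325.

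\bibitem[Erol et~al.(2023)]{erol2023}
Erol, S., Parise, F., and Teytelboym, A. (2023). Contagion in graphons. \emph{Journal of Economic Theory}, 211.

\bibitem[Fain et~al.(2016)]{fain2016}
Fain, B., Goel, A., and Munagala, K. (2016). The core of the participatory budgeting problem. In \emph{WINE}.

\bibitem[Fish et~al.(2019)]{fish2019}
Fish, B., Bashardoust, A., boyd, d., Friedler, S., Scheidegger, C., and Venkatasubramanian, S. (2019). Gaps in information access in social networks. In \emph{The Web Conference}.

\bibitem[Hutchcroft(2020)]{hutchcroft2020}
Hutchcroft, T. (2020). New critical exponent inequalities for percolation and the random cluster model. \emph{Probability and Mathematical Physics}, 1.

\bibitem[Kempe et~al.(2003)]{kempe2003}
Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. In \emph{KDD}.

\bibitem[Liu et~al.(2023)]{liu2023}
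Liu, D., Do, V., Usunier, N., and Nickel, M. (2023). Group fairness without demographics using social networks. In \emph{FAccT}. arXiv:2305.11361.

\bibitem[Mesner et~al.(2023)]{mesner2023}
Mesner, O., Levina, E., and Zhu, J. (2023). Fair information spread on social networks with community structure. arXiv:2305.08791.

\bibitem[Nachmias and Peres(2010)]{nachmias2010}
Nachmias, A. and Peres, Y. (2010). The critical random graph, with martingales. \emph{Israel Journal of Mathematics}, 176.

\bibitem[Rahmattalabi et~al.(2021)]{rahmattalabi2021}
Rahmattalabi, A., et~al. (2021). Fair influence maximization: A welfare optimization approach. In \emph{AAAI}. arXiv:2006.07906.

\bibitem[Russo and Zou(2016)]{russo2016}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}.

\bibitem[Sadler(2025)]{sadler2025}
Sadler, E. (2025). Seeding a simple contagion. \emph{Econometrica}, 93.

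\bibitem[Schramm and Steif(2010)]{schramm2010}
Schramm, O. and Steif, J.~E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics}, 171. arXiv:math/0504586.

\bibitem[Tsang et~al.(2019)]{tsang2019}
Tsang, A., Wilder, B., Rice, E., Tambe, M., and Zick, Y. (2019). Group-fairness in influence maximization. In \emph{IJCAI}. arXiv:1903.00967.

\bibitem[Wilder et~al.(2018)]{wilder2018}
Wilder, B., Immorlica, N., Rice, E., and Tambe, M. (2018). Maximizing influence in an unknown social network. In \emph{AAAI}.

\end{thebibliography}

\end{document}
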